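# Sufficient Matrices and the Linear and Quadratic Convergence of the One-step Smoothing Newton Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the one-step CHKS smoothing Newton method of Zhang and Zhang for the linear complementarity problem (LCP). The method is left unchanged, and we assume neither nonsingularity, nor strict complementarity, nor boundedness of the solution set. For every feasible LCP with a sufficient matrix, the residual and the smoothing parameter converge to zero globally Q-linearly from every starting point. Once the residual is below a problem-dependent threshold, the rate depends only on the matrix and the parameters of the method. Among $P_0$-matrices, this last property characterizes the sufficient ones. For feasible sufficient problems the iterates are bounded, and if they converge at all, they converge Q-quadratically. They do converge, from every starting point, if the matrix is monotone or the solution is unique. Two examples show that convergence can be merely linear for a sufficient matrix, and can fail for a $P_0$-LCP with a unique solution.

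**Key words:** linear complementarity problem, sufficient matrix, smoothing Newton method, global linear convergence, quadratic convergence

## 1. Introduction

Given $M\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem asks for $(x,y)\in R^n\times R^n$ with

$$x\ge0,\quad y\ge0,\quad y=Mx+q,\quad x^Ty=0. \tag{1.1}$$

It is *feasible* if the first three conditions can be met. The matrix $M$ is *monotone* if $u^TMu\ge0$ for all $u$, and it belongs to $P_0$ if it has no negative principal minor. It is *column sufficient* if $u_i(Mu)_i\le0$ for all $i$ forces all these products to vanish. It is *sufficient* if both $M$ and $M^T$ are column sufficient [7]. Monotone matrices and $P$-matrices are sufficient, and sufficient matrices belong to $P_0$.

Rate results for methods based on the Chen-Harker-Kanzow-Smale (CHKS) function [2, 15, 20] usually rest on a regularity assumption. Burke and Xu [1] and Chen and Xiu [3] obtained global linear convergence from a uniform bound on the inverse Jacobians. Qi, Sun and Zhou [18] and Chen and Xiu [4] obtained fast local convergence without strict complementarity, under a nonsingularity condition that makes the solution unique. Tseng [24] and Huang, Qi and Sun [14] removed nonsingularity for monotone problems, but needed strict complementarity. Other methods handle degeneracy through additional devices. These include higher-order interior-point steps [22, 23], proximal steps with index identification [9] and, for polyhedral projection, corrections to extreme points [10]. Recently, Dai et al. [8] gave a polynomial bound for a path-following smoothing method in symmetric cone programming.

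Zhang and Zhang [27] proposed a very simple method of the Qi-Sun-Zhou type, with one linear system and one Armijo search per iteration. They derived global linear and local quadratic convergence when all generalized Jacobians at an accumulation point are nonsingular. Their linear rate is read off from the run itself, as the worst ratio before the quadratic phase starts. This leaves two questions. For which matrices does the method have a linear rate that does not depend on the run? And what does it do on singular problems, such as linear programs with several optimal solutions?

We prove the following about the same algorithm.

(i) If $M$ is sufficient and (1.1) is feasible, the residual and the smoothing parameter converge to zero globally Q-linearly, uniformly over compact sets of starting points (Theorem 3.3).

(ii) A $P_0$-matrix is sufficient if and only if one linear rate for the smoothing parameter is valid for all solvable $q$ once the residual is small enough (Theorem 3.4). The rate is $1-\Omega(1/\sqrt{(1+\kappa)n})$ for a $P_*(\kappa)$-matrix. The threshold on the residual depends on $M$ and $q$, so this is not a polynomial complexity bound.

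(iii) Under the assumptions of (i), every run is bounded, and every convergent run converges Q-quadratically. If in addition $M$ is monotone or the solution is unique, every run converges (Theorem 4.5).

(iv) For a sufficient matrix, a run may approach a cycle of three solutions while the residual decreases only linearly. For a $P_0$-matrix, the method may stall although the solution is unique, so [27, Theorem 3.3] does not hold as stated (Section 5).

In particular, the conclusions of [27, Theorem 4.1] hold for every feasible monotone LCP and every starting point. This covers all linear and convex quadratic programs that have an optimal solution. Statement (ii) has relatives for other methods. Sufficient matrices are the natural domain of the criss-cross method [12]. Ma, Végh and Vladu [17] characterize them by the boundedness of scaled inverse interior-point matrices, and obtain a square-root dependence on $\kappa$ for an interior-point method.

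Our proofs replace the bound on the inverse Jacobian by componentwise estimates of the Newton point. Section 2 states the algorithm and proves these estimates. Sections 3 and 4 treat linear and quadratic convergence. Section 5 contains the examples and Section 6 concludes.

We write $p=(x,y)\in R^{2n}$. The indices $i$ and $n+i$ form *pair* $i$, and $j'$ is the partner of the index $j$. The *products* of $d\in R^{2n}$ are the numbers $d_id_{n+i}$. We put $W:=\{(u,Mu):u\in R^n\}$. Quotients and powers of vectors are componentwise, and $\|\cdot\|$ is the Euclidean norm.

## 2. The One-step Smoothing Newton Method

The CHKS function is $\phi(a,b,\mu)=a+b-\sqrt{(a-b)^2+4\mu^2}$. It is concave, Lipschitz continuous, positively homogeneous of degree one, and symmetric in $a,b$. For $\mu>0$,

$$0\le 2\min\{a,b\}-\phi(a,b,\mu)\le\min\{2\mu,\ 2\mu^2/|a-b|\}. \tag{2.1}$$

For $z=(x,y,\mu)$, let $\Phi_i(z):=\phi(x_i,y_i,\mu)$ and

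$$H(z):=(Mx+q-y,\ \Phi(z),\ \mu),\qquad h:=\|H(z)\|.$$

We call $z$ *admissible* if $y=Mx+q$ and $\mu>0$.

**Algorithm 2.1** ([27]).

*Step 0.* Fix $\beta,\delta,\sigma\in(0,1)$ and an admissible point $z^0$. Put $k:=0$.

*Step 1.* With $\sigma_k:=\min\{\sigma,\mu_k\}$, solve
$$H(z^k)+H'(z^k)\Delta z^k=(0,0,\sigma_k\mu_k). \tag{2.2}$$

*Step 2.* Let $\lambda_k$ be the largest $\lambda\in\{1,\delta,\delta^2,\dots\}$ with
$$\|H(z^k+\lambda\Delta z^k)\|\le[1-\beta(1-\sigma_k)\lambda]\,h_k. \tag{2.3}$$

*Step 3.* Put $z^{k+1}:=z^k+\lambda_k\Delta z^k$, increase $k$ by one, and return to Step 1.

If $M\in P_0$, then $H'(z)$ is nonsingular for $\mu>0$, and the algorithm generates an infinite sequence of admissible points [27, Lemma 2.1, Theorem 2.2]. We call this sequence a *run*. No other result of [27] is used. Note that $h_k\ge\mu_k$ and

$$\mu_{k+1}=[1-(1-\sigma_k)\lambda_k]\mu_k. \tag{2.4}$$

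Iteration $k$ is a *unit* iteration if $\lambda_k=1$, and is *damped* otherwise. The parameters $\beta,\delta,\sigma$ are arbitrary but fixed, and constants may depend on them.

For admissible $z$, let $\sigma_z:=\min\{\sigma,\mu\}$, and let $z^N=(p^N,\sigma_z\mu):=z+\Delta z$ be the Newton point. Define

$$\hat p=(\hat x,\hat y):=p-\tfrac12(\Phi(z),\Phi(z)).$$

In each pair, the index with the larger value of $\hat p$ is *major* and the other is *minor*, with ties broken arbitrarily. We put $a_i:=\max\{\hat x_i,\hat y_i\}$.

LEMMA 2.1. *Let $M\in P_0$ and let $z$ be admissible.*

*(a) $\hat p>0$, $\hat p_j\hat p_{j'}=\mu^2$, $|p_j-\hat p_j|\le h/2$, and $\max\{\mu,|x_i-y_i|\}\le a_i\le|x_i-y_i|+\mu$.*

*(b) The vector $p^N$ is determined by $y^N=Mx^N+q$ and*
$$\frac{p^N_j}{\hat p_j}+\frac{p^N_{j'}}{\hat p_{j'}}=2\sigma_z,\qquad\text{that is,}\qquad p^N_{j'}+\frac{\mu^2}{\hat p_j^2}\,p^N_j=\frac{2\sigma_z\mu^2}{\hat p_j}. \tag{2.5}$$

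*(c) $\Phi(z+\lambda\Delta z)\le(1-\lambda)\Phi(z)$ for $0\le\lambda\le1$.*

*Proof.* Let $s=x_i-y_i$ and $r=\sqrt{s^2+4\mu^2}$. Then $\hat x_i=(r+s)/2$ and $\hat y_i=(r-s)/2$, which gives (a). The gradient of $\phi$ at $(x_i,y_i,\mu)$ is $(2/r)(\hat y_i,\hat x_i,-2\mu)$. Homogeneity gives $\Phi(z)=\Phi'(z)z$, so the middle block of (2.2) reads $\Phi'(z)z^N=0$. This is (b). Part (c) follows from concavity. □

By (2.5), the algorithm is unaffected when $x_i$ and $y_i$ exchange names for some indices $i$. It is therefore invariant under principal pivoting.

We use two known results repeatedly. First, $M$ is sufficient if and only if it belongs to the class $P_*(\kappa)$ of [16] for some $\kappa\ge0$ [26]. This means that

$$\sum_i d_id_{n+i}\ge-4\kappa\sum_i\max\{d_id_{n+i},0\}\qquad\text{for all }d\in W. \tag{2.6}$$

We then put $\nu:=\sqrt{(1+2\kappa)n}$. Second, Hoffman's theorem [13] bounds the distance from a point to the solution set of a consistent system of linear inequalities. The bound is the largest violation times a constant that depends only on the coefficient matrix.

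The next lemma is a complementarity version of the scaling-independent bounds for weighted projections [21]. A related use of Hoffman's theorem occurs in [25].

LEMMA 2.2. *Let $M$ be column sufficient. There is a constant $C_1$, depending only on $M$, with the following property. Let $d\in W$, name its two components in pair $i$ as $u_i$ and $v_i$ in either order, and let $f_i=v_i+D_iu_i$ with $0<D_i\le1$. Then*
$$|v_i|\le C_1\|f\|_\infty,\qquad D_i|u_i|\le C_1\|f\|_\infty\qquad\text{for all }i.$$

*Proof.* Let $I:=\{i:u_iv_i\ge0\}$. For $i\in I$ we have $|v_i|\le|f_i|$. Consider the cone of all $\bar d\in W$ with

$$\bar v_i=0\quad(i\in I),\qquad \bar u_i\operatorname{sign}u_i\ge0,\quad \bar v_i\operatorname{sign}v_i\ge0\quad(i\notin I).$$

Only finitely many such cones exist, and $d$ can violate only the equations $\bar v_i=0$. By Hoffman's theorem, the cone contains some $\bar d$ with $\|d-\bar d\|_\infty\le C\|f\|_\infty$, where $C$ depends only on $M$. The products of $\bar d$ are nonpositive, so they all vanish. Hence, for each $i$, one of $|v_i|$ and $D_i|u_i|$ is at most $C\|f\|_\infty$. The other is then at most $(C+1)\|f\|_\infty$. □

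For $G\subseteq\{1,\dots,2n\}$, let

$$F_G:=\{p:\ y=Mx+q,\ \ p_j\ge0\ (j\in G),\ \ p_j=0\ (j\notin G)\}.$$

LEMMA 2.3. *Let $M\in P_*(\kappa)$. There is $C_2\ge32$, depending only on $M$, and for every $q$ there is $\varepsilon_1\in(0,1/2]$, such that the following holds. Suppose that $z$ is admissible and*

$$h\le E\le\varepsilon_1,\qquad A\ge C_2E,\qquad \hat p_j\ge A\ \ (j\in G),\qquad \hat p_j\le E\ \ (j\notin G).$$

*Then $G$ contains no pair, and there is a solution $p^*\in F_G$ of (1.1) such that*

*(a) $\|\hat p-p^*\|_\infty\le C_2E/4$;*

*(b) $|p^N_j-p^*_j|\le\frac54\nu\hat p_j$ for all $j$;*

*(c) $|p^N_j|\le C_2(1+1/A)\max\{\hat p_j,\mu\}^2$ for $j\notin G$.*

*Proof.* Since $A>\mu$, every index in $G$ is major. So $G$ contains no pair, and $F_G$ consists of solutions. Consider the linear program

$$\min\{t:\ y=Mx+q,\ \ p_j\ge0\ (j\in G),\ \ |p_j|\le t\ (j\notin G)\}.$$

The current point is feasible for it with $t=2E$. Choose $2\varepsilon_1$ below all positive optimal values of these finitely many programs. Then the optimal value is zero, so $F_G\ne\emptyset$. Hoffman's theorem gives (a) if $C_2$ is large enough. In particular,

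$$3/4\le p^*_j/\hat p_j\le5/4\qquad(j\in G). \tag{2.7}$$

Let $d:=p^N-p^*\in W$ and $r_i:=d_i/\hat x_i+d_{n+i}/\hat y_i$. By (2.5), $r_i=2\sigma_z-p_j^*/\hat p_j$ if pair $i$ contains $j\in G$, and $r_i=2\sigma_z$ otherwise. Since $\sigma_z\le\mu\le1/2$, we have $|r_i|\le5/4$. Also $d_id_{n+i}/\mu^2\le r_i^2/4$. Thus (2.6) gives

$$\|d/\hat p\|^2=\|r\|^2-2\mu^{-2}\sum_id_id_{n+i}\le(1+2\kappa)\|r\|^2,$$

which proves (b).

Let $u_i$ and $v_i$ be the major and minor components of $d$. Then $v_i+(\mu/a_i)^2u_i=\mu^2r_i/a_i$. The absolute value of the right side is at most $2\mu^2/A$ if pair $i$ meets $G$, and at most $2\mu^3/a_i\le2\mu^2$ otherwise. Lemma 2.2 yields

$$|v_i|\le2C_1(1+1/A)\mu^2,\qquad |u_i|\le2C_1(1+1/A)a_i^2.$$

Since $d_j=p_j^N$ for $j\notin G$, part (c) holds when $C_2\ge2C_1$. □

## 3. Global Linear Convergence

Our convergence results need only the following condition.

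ASSUMPTION 3.1. *The matrix $M$ is sufficient and (1.1) is feasible.*

We first bound the step length near the solution set. The idea is that the components of $\hat p$ always have a gap wide enough for Lemma 2.3.

THEOREM 3.2. *Let $M\in P_*(\kappa)$. For every $q$ there is $\varepsilon>0$ such that, in every run,*
$$h_k\le\varepsilon\quad\Longrightarrow\quad\lambda_k>\frac{\delta}{2\sqrt{(1+2\kappa)n}}.$$

*Proof.* Let $\lambda$ be the power of $\delta$ in $(\delta/(2\nu),1/(2\nu)]$. It suffices to show that $\lambda$ satisfies (2.3). We drop the index $k$. For a constant $\Gamma\ge C_2$ to be chosen below, put

$$K_0:=1,\qquad K_{l+1}:=\Gamma K_l^2,\qquad \varepsilon:=\varepsilon_1/K_{n+1}.$$

At most $n$ components of $\hat p$ exceed $h$. Hence one of the intervals $(K_lh,K_{l+1}h)$, $0\le l\le n$, contains no component. Call it $(E,A)$, and let $G:=\{j:\hat p_j\ge A\}$. Then $A\ge\Gamma E$, $E^2/A=h/\Gamma$ and $E^2\le h/\Gamma$. Lemma 2.3 applies, and

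$$|p_j^N|\le2C_2h/\Gamma\quad(j\notin G),\qquad \sigma_z\mu\le h/\Gamma,\qquad \mu^2/A\le h/\Gamma. \tag{3.1}$$

We claim that

$$|\Phi_i(z+\lambda\Delta z)-(1-\lambda)\Phi_i(z)|\le Ch/\Gamma\qquad\text{for all }i, \tag{3.2}$$

where $C$ depends only on $M$. Note that $z+\lambda\Delta z=(1-\lambda)z+\lambda z^N$. If pair $i$ does not meet $G$, then (3.2) follows from (3.1), homogeneity and Lipschitz continuity.

Suppose that pair $i$ contains $j\in G$. We have $p_j\ge\frac34\hat p_j$. By (2.7) and Lemma 2.3(b), for $0\le t\le\lambda$,

$$p_j+t\Delta p_j\ge\left(\tfrac34-\tfrac54\nu t\right)\hat p_j\ge A/8.$$

On the other hand, $|p_{j'}+t\Delta p_{j'}|\le2h\le A/16$. By (2.1), $\Phi_i(z+t\Delta z)$ differs from $2(p_{j'}+t\Delta p_{j'})$ by at most $32\mu^2/A$. Taking $t=0$ and $t=\lambda$ and using (3.1), we obtain (3.2).

It follows that $\|H(z+\lambda\Delta z)\|\le(1-\lambda)h+(nC+1)h/\Gamma$. This implies (2.3) if $\Gamma\ge(nC+1)/((1-\beta)\lambda)$. □

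The level sets of $\|H\|$ may be unbounded. To control the early iterations, we combine Lemma 2.1(c) with an estimate familiar from infeasible interior-point methods.

THEOREM 3.3. *Let Assumption 3.1 hold, and let $Z$ be a compact set of admissible points. There is $\lambda_*>0$ such that every run starting in $Z$ satisfies, for all $k\ge0$,*
$$\lambda_k\ge\lambda_*,\qquad h_{k+1}\le[1-\beta(1-\sigma)\lambda_*]h_k,\qquad \mu_{k+1}\le[1-(1-\sigma)\lambda_*]\mu_k.$$

*Proof.* By (2.3), (2.4) and Theorem 3.2, we need only bound $\lambda_k$ when $h_k>\varepsilon$. For such $k$, (2.3) gives

$$\sum_{l<k}\lambda_l\le T:=\frac{\ln(\max_Z\|H\|/\varepsilon)}{\beta(1-\sigma)}.$$

We show that all these iterates lie in one compact set of admissible points. Each is preceded by at most $T$ unit iterations, and $z\mapsto z^N$ is a continuous map of the admissible set into itself. It is therefore enough to prove the following: strings of damped iterations, with step lengths summing to at most $T$ and starting in a given compact admissible set, remain in a compact admissible set.

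Let such a string lead from $z^\circ$ to $z$, and let $t$ be the product of its factors $1-\lambda_l$. Since $\lambda_l\le\delta$, we have $t\ge\exp(-T/(1-\delta))$. Moreover, $t\mu^\circ\le\mu\le\mu^\circ$, and $\Phi(z)\le t\Phi(z^\circ)$ by Lemma 2.1(c). Fix a feasible point $p^f$ of (1.1) and put

$$(\bar x,\bar y):=tp^\circ+(1-t)p^f-\tfrac12(\Phi(z),\Phi(z))\ \ge\ t\hat p^\circ .$$

The components of $(\bar x,\bar y)$ have a uniform upper bound and a uniform positive lower bound. The vector $\hat p-(\bar x,\bar y)$ lies in $W$, and its products are

$$\mu^2+\bar x_i\bar y_i-(\hat x_i\bar y_i+\hat y_i\bar x_i)\le\mu^2+\bar x_i\bar y_i .$$

So (2.6) gives $\hat x^T\bar y+\hat y^T\bar x\le(1+4\kappa)(n\mu^2+\bar x^T\bar y)$. This bounds $\hat p$, and hence $p$, as required.

For $z$ in the resulting compact set, the segments $[z,z^N]$ lie in a compact set on which $H$ is smooth. Taylor's formula and (2.2) give

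$$\|H(z+\lambda\Delta z)\|\le[1-(1-\sigma_z)\lambda]h+C\lambda^2$$

with a uniform $C$. Since $h>\varepsilon$, every $\lambda\in(0,1]$ with $C\lambda\le(1-\beta)(1-\sigma)\varepsilon$ satisfies (2.3). □

The conclusion of Theorem 3.2 fails, whatever the lower bound on $\lambda_k$, for every other $P_0$-matrix.

THEOREM 3.4. *For a $P_0$-matrix $M$, the following are equivalent.*

*(a) $M$ is sufficient.*

*(b) There is $\rho<1$ with this property: for every $q$ such that (1.1) is solvable, there is $\varepsilon>0$ such that every run satisfies $\mu_{k+1}\le\rho\mu_k$ whenever $h_k\le\varepsilon$.*

*Proof.* Theorem 3.2 and (2.4) show that (a) implies (b). Suppose that $M$ is not sufficient, and let $c>0$. By (2.4), it suffices to find a solvable $q$ and admissible points with $h\to0$ at which the step length is less than $c$.

A $P_0$-matrix of order one is sufficient, so $n\ge2$. By Cottle and Guu [5], a matrix is sufficient if all $2\times2$ principal submatrices of all its principal pivotal transforms are sufficient. Principal pivoting preserves the class $P_0$ [6] and the algorithm. We may therefore assume that the leading $2\times2$ block of $M=(m_{ij})$ is not sufficient.

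If both or neither of the off-diagonal entries of this block were zero, a positive row scaling would make it monotone. If it were triangular with positive diagonal, it would be a $P$-matrix. In either case it would be sufficient. Hence, after renumbering, the block is

$$\text{(A)}\ \begin{pmatrix}0&\alpha\\0&\gamma\end{pmatrix}\qquad\text{or}\qquad\text{(B)}\ \begin{pmatrix}0&0\\\alpha&\gamma\end{pmatrix},\qquad\alpha\ne0,\quad\gamma\ge0.$$

In case (B) we may assume $\gamma>0$, since otherwise renumbering gives (A). We may then also assume $\alpha>0$, since a pivot on $\gamma$ changes the sign of $\alpha$.

For $K,N>0$ and $\eta\ge0$, put

$$x:=(K,0,\dots,0),\qquad y:=(0,\eta,N,\dots,N),\qquad q:=y-Mx.$$

Then $(x,y)$ solves (1.1), so $h\to0$ at $z=(x,y,\mu)$ as $\mu\downarrow0$. Write $\Delta x_i=\mu^2t_i$ for $i\ge2$. After row scaling, (2.5) is a linear system in $(\Delta x_1,t_2,\dots,t_n)$. As $\mu\downarrow0$, its coefficients converge to those of

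$$\frac{K+\Delta x_1}{K^2}+\sum_{i\ge2}m_{1i}t_i=0,\qquad t_i+\frac{y_i+m_{i1}\Delta x_1}{y_i^2}=0\quad(i\ge2,\ y_i>0).$$

We take $\eta=0$ only in case (A). The equation for $i=2$ is then $t_2+\sum_{i\ge2}m_{2i}t_i=2$.

Now let $N\to\infty$. The limiting system is nonsingular because $m_{12}m_{21}=0$. It gives $t_i=0$ for $i\ge3$, and the following limits.

- In case (A) with $\alpha<0$, take $K=1$ and $\eta>0$. Then $\Delta x_1/x_1=-1+\alpha/\eta$.
- In case (A) with $\alpha>0$, take $\eta=0$. Then $\Delta x_1/x_1=-1-2\alpha K/(1+\gamma)$.
- In case (B), take $K=1$ and $\eta>0$. Then $\Delta x_1=-1$ and $\Delta y_2/y_2=-\alpha/\eta$.

Choose $\eta$ or $K$ so that the indicated ratio is below $-3/c$, and then fix $N$ large. This fixes $q$. For all small $\mu$, one fixed positive component $p_j$ satisfies $\Delta p_j\le-2p_j/c$. A step of length at least $c$ makes this component at most $-p_j$, and then $\|H\|\ge2p_j$ by (2.1). Since $h\to0$, such a step violates (2.3) for all small $\mu$. □

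## 4. Quadratic Convergence

Throughout this section Assumption 3.1 holds and one run is fixed. By Theorem 3.3, $\lambda_k\ge\lambda_*>0$ and $h_k\to0$. All statements concern sufficiently large $k$, so $\sigma_k=\mu_k$. Constants may depend on the run. We often omit $k$ and mark iteration $k+1$ by a superscript $+$.

LEMMA 4.1. *There are a set $G$ containing no pair and a number $A>0$ such that $F:=F_G$ is nonempty and, with*
$$e_k:=\max\{\mu_k,\ \max_{j\notin G}|p_j^k|\},$$
*we have $h=O(e)$, $\operatorname{dist}(p,F)=O(e)$, and*
$$\hat p_j\ge A,\quad p_j^N=O(\hat p_j)\quad(j\in G),\qquad p_j^N=O(\max\{\hat p_j,\mu\}^2)\quad(j\notin G), \tag{4.1}$$
$$e^+\le(1-\lambda)e+O(e^2)\le(1-\lambda_*/2)e. \tag{4.2}$$

*Proof.* Let $m$ be the largest integer such that the $m$th largest component of $\hat p^k$ has a positive lower bound $A$. If there is none, put $m=0$ and $A=1$. Since $\mu_k\to0$, we have $m\le n$. Choose $k_0$ at which both $h$ and the $(m+1)$st largest component are very small in terms of $M$, $q$ and $A$. Let $G$ index the $m$ largest components at $k_0$. Then $e_{k_0}$ is also small.

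Suppose that $k\ge k_0$ and $e_k\le e_{k_0}$. For $j\notin G$ we have $\hat p_j\le e+h/2<A$. So $G$ still indexes the $m$ largest components, and these are major and at least $A$. By Lemma 2.1(a), $\hat p_j\le3e$ for all $j\notin G$. Each pair contains such an index, so $|\Phi_i|\le8e$ and $h\le9ne$.

Lemma 2.3 with $E=9ne$ now gives (4.1) and the distance estimate, with constants independent of $k_0$. Since $z^+=(1-\lambda)z+\lambda z^N$, (4.2) follows. In particular $e_{k+1}\le e_{k_0}$, and the induction continues. □

To describe the motion along $F$, define

$$L:=\{d\in W:d_j=0\ (j\notin G)\},\qquad L^*:=\Big\{c\in R^G:\sum_{j\in G}c_jd_{j'}=0\ \text{ for all }d\in W\Big\}.$$

Let $c\in L^*$. Taking $d=p^N-\bar p$ with $\bar p\in F$ gives $\sum_Gc_jp^N_{j'}=0$. By (2.5), this means $\sum_Gc_jp_j^N/\hat p_j^2=2\mu\sum_Gc_j/\hat p_j$. Since $p_j=\hat p_j(1+O(e))$ on $G$, (4.1) yields

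$$\sum_{j\in G}\frac{c_jp_j^N}{p_j^2}=O(e)\sum_{j\in G}\frac{|c_j|}{p_j}\qquad\text{uniformly in }c\in L^*. \tag{4.3}$$

LEMMA 4.2. *(a) For every nonzero $d\in L$ there is a nonzero $c\in L^*$ such that $c_jd_j>0$ whenever $c_j\ne0$.*

*(b) The set $F$ and the sequence $\{z^k\}$ are bounded.*

*Proof.* (a) Apply Gordan's theorem to the functionals $\tilde d\mapsto d_j\tilde d_{j'}$ on $W$, where $j$ ranges over the support of $d$. If $c$ does not exist, some $\tilde d\in W$ makes all of them negative. As $t\to\infty$, the corresponding products of $\tilde d+td$ tend to $-\infty$, while the other products are constant. This contradicts (2.6).

(b) If $F$ is unbounded, it has a nonzero recession direction $d\in L$ with $d\ge0$. Take $c\ge0$ from (a), and put $\Psi:=\sum_Gc_j/p_j$. Convexity gives

$$1/p_j^+\ge(1+\lambda)/p_j-\lambda p_j^N/p_j^2.$$

By (4.3), $\Psi^+\ge(1+\lambda_*/2)\Psi>0$. But $\Psi$ is bounded, because $p_j\ge A/2$ on $G$. Hence $F$ is bounded, and Lemma 4.1 bounds the iterates. □

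LEMMA 4.3. *If $z^k\to z^*=(p^*,0)$, then $\|p-p^*\|=O(e)$ and $\|p^N-p^*\|=O(e)$.*

*Proof.* The support of $p^*$ is $G$. Let $P$ be the orthogonal projector of $R^G$ onto $L^*$, and put $g:=P(1/p_G)$. Since $\Delta p=(p^+-p)/\lambda\to0$, (4.3) gives $P(1/p_G^*)=0$. Thus $g^k\to0$, and

$$g=-P\big((p_G-p_G^*)/(p_G^*)^2\big)+o(\|p-p^*\|).$$

By Lemma 4.2(a), the linear map $d\mapsto\big(P(d_G/(p_G^*)^2),(d_j)_{j\notin G}\big)$ is injective on $W$. Therefore

$$\|p-p^*\|=O(\|g\|+e). \tag{4.4}$$

Next, Taylor's formula and (4.3) give

$$g^+=(1+\lambda)g+O(e)+o(\|p^+-p\|).$$

Together with (4.4), this implies $\|g^+\|\ge(1+\lambda_*/2)\|g\|-Ce$ for some $C$. Suppose that $\|g\|>2Ce/\lambda_*$ at some large $k$. Since $e_k$ decreases, $\|g^k\|$ then increases forever, which contradicts $g^k\to0$. So $g=O(e)$, and (4.4) proves the first estimate. The second follows from $p^N=p+(p^+-p)/\lambda$. □

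The usual proof that unit steps are accepted needs $\|z^k-z^*\|=O(h_k)$. That estimate is unavailable here, because $h_k$ may be much smaller than $e_k^2$. We argue instead with the signs of the small components.

LEMMA 4.4. *If $\{z^k\}$ converges, then $\lambda_k=1$ for all large $k$.*

*Proof.* Let $\mathcal D$ be the set of pairs that do not meet $G$. At each iteration, let $u_i$ and $v_i$ be the major and minor components of $p^N-p^*$. By (4.1),

$$v_i=O(\mu^2)\quad\text{for all }i,\qquad u_i=O(a_i^2),\quad \mu\le a_i\le3e\quad\text{for }i\in\mathcal D. \tag{4.5}$$

*Step 1: the two kinds of iteration.* We have $p_G^N\to p_G^*>0$. By (2.1), $\Phi_i(z^N)=O(\mu^2)$ for $i\notin\mathcal D$, and $\Phi_i(z^N)=2\min\{u_i,0\}+O(\mu^2)$ for $i\in\mathcal D$. At a damped iteration, $\|H(z^N)\|>(1-\beta)h$. Since $h\ge\mu$, it follows that

$$u_i\le-\frac{1-\beta}{4n}\,h\qquad\text{for some }i\in\mathcal D. \tag{4.6}$$

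At a damped iteration, put $\tau:=1-\lambda\in[1-\delta,1-\lambda_*]$. The numbers $\hat x_i,\hat y_i$ are Lipschitz, positively homogeneous functions of $(x_i,y_i,\mu)$. Hence, for both indices $j$ of a pair $i\in\mathcal D$,

$$\mu^+=\tau\mu+\lambda\mu^2,\qquad p_j^+=\tau p_j+O(a_i^2),\qquad \hat p_j^+=\tau\hat p_j+O(a_i^2). \tag{4.7}$$

In particular $a_i^+=\tau a_i(1+O(e))$. If all late iterations were damped, then $a_i/\mu$ would be bounded, since $\sum e_k<\infty$. This would give $u_i=O(\mu^2)$, contrary to (4.6). So there are infinitely many unit iterations. At these, for a constant $C\ge1$ and $i\in\mathcal D$,

$$\mu^+=\mu^2,\qquad a_i^+=|u_i|+O(\mu^2)\le Ca_i^2,\qquad e^+\le Ce^2. \tag{4.8}$$

*Step 2: limiting exponents.* Let $b_k$ be either $e_k$ or $a_i^k$ with $i\in\mathcal D$. Put $t_k:=\ln(Cb_k)/\ln\mu_k\in(0,1]$. By (4.8), a unit iteration does not decrease $t_k$. A damped iteration increases $-\ln(Cb_k)$ by at least $-\ln\tau-O(e_k)$, and increases $-\ln\mu_k$ by at most $-\ln\tau$. Since $-\ln\tau\ge\lambda_*$, in both cases

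$$t_{k+1}\ge\min\{t_k,\ 1-C'e_k\}$$

with a constant $C'$. As $e_k$ decreases to zero, $t_k$ converges to a positive limit. Thus there are $\theta_0>0$ and $\theta_i\in(0,1]$ with

$$e\le\mu^{\theta_0},\qquad a_i=\mu^{\theta_i+o(1)}\quad(i\in\mathcal D).$$

Applying this to $a_i^+$ in (4.8), we obtain

$$|u_i|=\mu^{2\theta_i+o(1)}\qquad\text{at unit iterations, if }\theta_i<1. \tag{4.9}$$

*Step 3: between two unit iterations.* Let $k<l$ be consecutive unit iterations. Let $\theta_i<1$, and let $j$ be the major index of pair $i$ at iteration $k$. By (4.5), (4.8) and (4.9), at iteration $k+1$,

$$p_j/a_i=\operatorname{sign}u_i^k+o(1),\qquad p_{j'}/a_i=o(1).$$

By (4.7), a damped iteration changes these ratios by $O(e)$. Since $\sum e_k<\infty$, the two relations hold at all iterations $k+1,\dots,l$. Consequently:

- if $u_i^k>0$, then $j$ is major at all these iterations;
- if $u_i^k<0$, then $j'$ is major and $h\ge-2p_j\ge a_i$ at all these iterations.

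*Step 4: negative components persist.* For a unit iteration $k$, let

$$\vartheta(k):=\min\big(\{1\}\cup\{\theta_i:\ i\in\mathcal D,\ u_i^k<0\}\big).$$

We claim that $\vartheta(l)\le\vartheta(k)$ for consecutive large unit iterations $k<l$. We may assume that $\theta:=\vartheta(k)<1$. Let $\theta'$ be the least of the numbers $1$ and $\theta_i$, $i\in\mathcal D$, that exceeds $\theta$.

At iteration $k$, consider all minor components of $p^N-p^*$, together with the components $u_i$ for which $\theta_i>\theta$. Their absolute values are at most $\mu_k^{2\theta'-o(1)}$. Project $p^N-p^*$ onto the subspace of $W$ on which these components vanish, and call the result $d^k$. There are finitely many such subspaces, so the projection moves the vector by at most $\mu_k^{2\theta'-o(1)}$. By (4.9), it preserves the sign of every $u_i^k$ with $\theta_i\le\theta$. Define $d^l$ in the same way at iteration $l$, with the same $\theta$.

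Now consider the products of $d^k+d^l\in W$. They vanish for $i\notin\mathcal D$ and for $\theta_i>\theta$. By Step 3, they also vanish if $\theta_i\le\theta$ and $u_i^k>0$. At least one pair remains. For each remaining pair, $u_i^k<0$ and the major index has changed, so the product is nonzero and has the sign of $-u_i^l$. By column sufficiency, these products cannot all be negative. Hence $u_i^l<0$ for some $i$ with $\theta_i\le\theta$, which proves the claim.

Thus $\vartheta(k)$ eventually has a constant value $\vartheta$. From Step 3 if $\vartheta<1$, and from $h\ge\mu$ if $\vartheta=1$, we obtain

$$h_k\ge\mu_k^{\vartheta+o(1)}\qquad\text{for all large }k. \tag{4.10}$$

*Step 5: the contradiction.* Suppose that infinitely many iterations are damped. Then there are infinitely many damped iterations $k$ for which $k+1$ is a unit iteration. Along a subsequence of them, (4.6) holds for one pair $i=m$. By (4.5) and (4.10), $2\theta_m\le\vartheta$, and so $\theta_m<\vartheta\le1$.

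Let $\tilde u_i,\tilde v_i$ be the components of $\tau^{-2}((p^N)^+-p^*)$, named according to the major and minor indices of iteration $k$. With $D_i:=(\mu/a_i)^2$, we have

$$\tilde v_i+D_i\tilde u_i=v_i+D_iu_i+O(e\mu^2)\qquad\text{for all }i. \tag{4.11}$$

To see this for $i\in\mathcal D$, note that $v_i+D_iu_i=2\mu^3/a_i$ by (2.5). By (4.7), the same equation at iteration $k+1$ reads

$$\tilde v_i+D_i(1+O(e))\tilde u_i=(2\mu^3/a_i)(1+O(e)).$$

Both $D_i\tilde u_i$ and $\mu^3/a_i$ are $O(\mu^2)$, so (4.11) follows. If pair $i$ contains $j\in G$, then $D_i=O(\mu^2)$, and $u_i,\tilde u_i=O(e)$ by Lemma 4.3. By that lemma and (2.5), both $v_i$ and $\tilde v_i$ equal $-\mu^2(1/p_j^*+O(e))$. So (4.11) holds again.

Apply Lemma 2.2 to the difference of the two vectors. It gives $\tilde u_m=u_m+O(ea_m^2)$. By Step 3, pair $m$ has the same major index at $k$ and $k+1$. Since $u_m<0$,

$$u_m^{k+1}=\tau^2\tilde u_m\le\mu_k^{2\theta_m+\theta_0+o(1)}.$$

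But $|u_m^{k+1}|=\mu_k^{2\theta_m+o(1)}$ by (4.9), because $\mu_{k+1}/\mu_k\in[1-\delta,1]$. Hence $u_m^{k+1}<0$. This gives $\vartheta(k+1)\le\theta_m<\vartheta$, a contradiction. □

We can now prove the main result of this section. For monotone problems, the motion along $F$ is asymptotically a damped form of the reweighted minimum-norm iteration of Gorodnitsky and Rao [11]. We borrow the logarithmic descent function from that setting.

THEOREM 4.5. *Let Assumption 3.1 hold, and let $\{z^k\}$ be any run of Algorithm 2.1.*

*(i) The run is bounded. All accumulation points of $\{(x^k,y^k)\}$ lie in the relative interior of one bounded face $F$ of the solution set.*

*(ii) If $z^k\to z^*$, then for all large $k$,*
$$\lambda_k=1,\qquad\mu_{k+1}=\mu_k^2,\qquad\|z^{k+1}-z^*\|=O(\|z^k-z^*\|^2).$$

*(iii) The run converges if (1.1) has a unique solution, or if $\Lambda M$ is monotone for some positive diagonal matrix $\Lambda$. If $M$ is monotone, then $(x^k,y^k)$ tends to the analytic center of $F$.*

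*Proof.* The solution set is a convex polyhedron [7], and $F_G$ is a face of it. So (i) follows from Lemmas 4.1 and 4.2.

For (ii), Lemma 4.4 gives $\lambda_k=1$. Then Lemma 4.3 and (4.2) give

$$\|z^{k+1}-z^*\|=O(e_{k+1})=O(e_k^2),$$

and $e_k\le\|z^k-z^*\|$.

For (iii), the case of a unique solution follows from (i). Let $\Lambda M$ be monotone, and put $w_i=w_{n+i}:=\Lambda_{ii}$. The quadratic form $\sum_iw_id_id_{n+i}$ is nonnegative on $W$ and vanishes on $L$. Hence its polar form vanishes on $L\times W$. This means that $(w_jd_j)_{j\in G}\in L^*$ for every $d\in L$.

The vector $\Delta p\in W$ is bounded, and its components outside $G$ are $O(e)$. It is therefore within $O(e)$ of some $d\in L$. Put $\pi_j:=\Delta p_j/p_j$ for $j\in G$. Then (4.3) gives $\sum_Gw_j\pi_j(1+\pi_j)=O(e)$. For $\Pi(p):=\sum_Gw_j\ln p_j$ we obtain

$$\Pi(p^+)-\Pi(p)\le\lambda\sum_Gw_j\pi_j\le-\lambda_*\sum_Gw_j\pi_j^2+O(e).$$

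Since $\Pi(p^k)$ is bounded below and $\sum e_k<\infty$, we get $\pi^k\to0$. By (4.3), every accumulation point $\bar p$ satisfies $\sum_Gw_jd_j/\bar p_j=0$ for all $d\in L$. So $\bar p$ is the unique maximizer of the strictly concave function $\Pi$ on $F$, and the run converges. For $\Lambda=I$ this maximizer is the analytic center. □

## 5. Examples

The first example shows that the extra hypothesis in Theorem 4.5(iii) cannot be dropped.

EXAMPLE 1. *Let $\delta=3/4$. There is a feasible LCP with a sufficient $12\times12$ matrix such that, for every small $\mu_0$, some run has $\lambda_k=3/4$ for all $k$, satisfies $h_{k+1}/h_k\to1/4$, and has three accumulation points.*

*Construction.* The indices $j,l,t$ are read modulo 3. For small $\eta>0$, put

$$X^1=(\eta,3,1),\quad X^2=(3,\eta,1),\quad X^3=(1,3,\eta),\quad X^4=(12,5,1).$$

Let $\gamma_m$ be the mean of the entries of $X^m$, and define

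$$\alpha_m:=\gamma_m-X_1^m,\qquad\rho_m:=\frac{X_2^m-\gamma_m}{\alpha_m},\qquad V_l^m:=\frac{4X_{l+1}^m-X_l^m}{(X_l^m)^2}.$$

The signs of $\alpha_1,\dots,\alpha_4$ are $+,-,+,-$. The numbers $\rho_m$ are positive and stay bounded as $\eta\to0$. In this limit,

$$\eta^2V^1\to(12,0,0),\qquad\eta^2V^2\to(0,4,0),\qquad\eta^2V^3\to(0,0,4),$$

while $V^4=(1/18,-1/25,47)$. By continuity, for small $\eta$ the system

$$\sum_{m=1}^4c_m(V_l^m+\eta\rho_mV_{l-1}^m)=0\quad(l=1,2,3),\qquad c_4=-1, \tag{5.1}$$

has a solution with signs $+,-,+,-$. Fix such an $\eta$, and define $12\times3$ matrices $B$ and $\tilde B$ by

$$(B\xi)_{jm}:=\alpha_m(\xi_j+\rho_m\xi_{j+1}),\qquad(\tilde B\xi)_{jm}:=c_m(\xi_j+\eta\rho_m\xi_{j+1}).$$

Put $b_{jm}:=\gamma_m$. Our problem is to find complementary nonnegative vectors

$$x\in b+\operatorname{range}B,\qquad y\in\ker\tilde B^T. \tag{5.2}$$

*Sufficiency.* Apart from the row factors $\alpha_m$, each $3\times3$ minor of $B$ has one of the forms

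$$0,\qquad\pm(1+\rho\rho'\rho''),\qquad\pm(\rho-\rho'),\qquad\pm(\rho-\rho')\rho'',$$

where $\rho,\rho',\rho''$ are among the $\rho_m$. Corresponding minors of $B$ and $\tilde B$ therefore have the same sign. These minors give the vectors of minimal support in the two ranges. Every vector of a subspace is a sum of minimal-support vectors that conform to it in sign [19]. Hence the two ranges contain the same sign patterns.

Suppose that $u\in\operatorname{range}B$ and $v\in\ker\tilde B^T$, and that the numbers $u_iv_i$ are all nonpositive or all nonnegative. Since $v$ is orthogonal to a vector with the sign pattern of $u$, they all vanish. The same holds with $B$ and $\tilde B$ exchanged.

Choose a set $I$ of three independent rows of $B$, with complement $J$. Put $T:=B_JB_I^{-1}$ and $\tilde T:=\tilde B_J\tilde B_I^{-1}$. Exchanging the names of $x_J$ and $y_J$ puts (5.2) into the form (1.1), with

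$$M=\begin{pmatrix}0&-\tilde T^T\\T&0\end{pmatrix}.$$

By the preceding paragraph, $M$ and $M^T$ are column sufficient. The exchange does not affect the algorithm, so we keep the form (5.2).

*The cycle.* Let $U=(U_1,U_2,U_3):=(-1,0,1)$. Taking $\xi_j=U_{j+t}$ gives three distinct positive points $x^{(t)}=b+B\xi$, with $x^{(t)}_{jm}=X^m_{j+t}$. Each $(x^{(t)},0)$ is a solution. For small $\mu$, (2.5) says that

$$x^N\in b+\operatorname{range}B,\qquad\tilde B^T\big(x^N/\hat x^2-2\mu/\hat x\big)=0,\qquad y^N=\mu^2\big(2\mu/\hat x-x^N/\hat x^2\big).$$

The matrix $\tilde B^T\operatorname{diag}(\hat x^{-2})B$ is nonsingular by the Cauchy-Binet formula. So the map $S(z):=\frac14z+\frac34z^N$ extends smoothly to a neighborhood of each $(x^{(t)},0,0)$. By (5.1), at that point

$$x^N=(4x^{(t+1)}-x^{(t)})/3.$$

Hence $S$ permutes the three points cyclically. At each of them $x^N$ has a negative component, because $V_2^4<0$.

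At admissible points near the cycle, $h$ is small while $\|H(z^N)\|$ is bounded away from zero. The unit step is therefore rejected. By (2.1), $H(S(z))=\frac14H(z)+O(\mu^2)$, so the step $3/4$ is accepted. It remains to find an orbit of $S$, with $\mu_0>0$, that stays near the cycle and tends to it.

Let $\omega_k$ be the deviation of $p^{3k}$ from $(x^{(0)},0)$. The orbit equation is

$$\omega_{k+1}-Q\omega_k=f(\omega_k,\mu_{3k}),$$

where $Q$ is linear, $f$ is smooth, $f(0,0)=0$ and $\partial_\omega f(0,0)=0$. The numbers $\mu_{3k}\le8^{-k}\mu_0$ do not depend on $\omega$. Choose $r\in(1/8,1)$ that is not the modulus of an eigenvalue of $Q$, and give sequences the norm $\sup_kr^{-k}\|\omega_k\|$. The operator on the left has a bounded right inverse, obtained by solving forward on the spectral subspace with moduli below $r$ and backward on the complementary one. For small $\mu_0$, the contraction principle gives a solution of norm $O(\mu_0)$. This is the required run. □

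The second example shows that Theorem 3.3 does not extend to $P_0$-matrices, even when the solution is unique and strictly complementary.

EXAMPLE 2. *Let $\beta\ge1/4$ and $\mu_0\le1/10$, which includes the parameters used in [27]. Put*

$$M=\begin{pmatrix}0&8/\mu_0^2\\0&0\end{pmatrix},\qquad q=(1,1),\qquad x^0=(0,-\mu_0^2/4).$$

*The unique solution is $x=0$, $y=(1,1)$, but $h_k\ge2$ and $\mu_k\ge0.9\mu_0$ for all $k$.*

*Proof.* Since $y_2=1$, a solution has $x_2=0$, and hence $y_1=1$ and $x_1=0$. We show by induction that $x_2^k\in[-\mu_0^2,-\mu_0^2/4]$.

If this holds at iteration $k$, then $y_1^k\le-1$, and so $h_k\ge2$. By (2.1), $h_0^2\le4+10\mu_0^2$. Therefore (2.3) gives

$$0.225\sum_{l<k}\lambda_l\le\ln(h_0/2)\le0.0125.$$

By (2.4), $\mu_k\ge0.9\mu_0$. Also $1\le\hat y_2\le1.02$, so (2.5) yields

$$x_2^N=\frac{\mu_k^2}{\hat y_2}\Big(2\sigma_k-\frac1{\hat y_2}\Big)\in[-\mu_0^2,\,-0.6\mu_0^2].$$

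Since $x_2^{k+1}$ lies between $x_2^k$ and $x_2^N$, the induction is complete. □

REMARK. Example 2 contradicts Lemma 3.2 and Theorem 3.3 of [27]. The proof there asserts that $\|H\|$ is coercive when $\mu$ is bounded away from zero. This can fail, because $\phi(a,b,\mu)\to2b$ as $a\to\infty$.

## 6. Conclusions

For feasible sufficient problems, the one-step smoothing Newton method needs no regularity assumption at the solution. Its residual converges globally linearly, and sufficient matrices are exactly the $P_0$-matrices for which the final linear rate is uniform in the sense of Theorem 3.4. For feasible monotone problems, the iterates converge Q-quadratically from every starting point. Example 1 shows that this does not extend to all sufficient matrices. We have not bounded the number of iterations before the quadratic phase, and we do not know whether merely linear convergence can occur on an open set of starting points for a sufficient matrix.
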